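# How Strongly Online Learning Can Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a nondegenerate local minimum, online learning with small steps is approximated by an Ornstein Uhlenbeck process with symmetric drift. We determine how strongly a linear projection of this stationary process can oscillate. Suppose there are $n$ parameters, and that the noise covariance is within a factor $K$ of a matrix commuting with the Hessian. Put $Q=n(\sum_{j\in\mathbf Z}K^{-j^2/n})^{-2}$. As $\min(n,K)\to\infty$, the lowest possible autocorrelation is $-1+(1+o(1))\pi^4/(2Q^2)$, and the highest possible quality factor is $(1+o(1))Q/4$. Linear regression attains both values asymptotically.

## 1 Introduction

Suppose that a function $f(w,x)$ is fitted to a finite training set by online learning, that is, by gradient steps of fixed length on randomly drawn patterns. Dahl [1] showed that near a nondegenerate local minimum, the rescaled parameter state converges to a multivariate Ornstein Uhlenbeck (O-U) process. The drift is given by the Hessian $H$, and the noise by the covariance $\Sigma$ of the pattern gradients.

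One usually monitors a single number, such as a weight or a prediction, which to first order is a linear projection of this process. Since $H$ is symmetric, every mode decays without turning, and one might hope that the projections are essentially one-dimensional O-U processes. Section 3 of [1] describes them in this way, with a random rate of mean reversion lying between the extreme eigenvalues of $H$.

We find out how much of this picture can be kept. The convergence theorem of [1] is not in question, but the description of the projections is false. Their autocorrelation can come arbitrarily close to $-1$, even when $H$ is arbitrarily close to the identity. What does hold is a sharp bound in terms of the dimension $n$ and the factor $K$ by which $\Sigma$ differs from a matrix commuting with $H$. It is governed by the number

$$Q=\frac{n}{\big(\sum_{j\in\mathbf Z}K^{-j^2/n}\big)^2},$$

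which is close to $n$ when $\log K\gg n$, and to $\pi^{-1}\log K$ when $\log K\ll n$.

Theorem 1 gives the lowest autocorrelation and the highest spectral peak, asymptotically as $Q\to\infty$. In particular, a large quality factor $q_0$ requires about $4q_0$ parameters and a mismatch $K\ge e^{(4\pi-o(1))q_0}$. Theorem 2 solves the same problems when the dimension is free and the condition number of $H$ is bounded. Theorem 3 shows that for linear regression with squared residuals within a factor $K$ of each other, the autocorrelation bound holds for the algorithm itself, at every step length up to $1/(2\max\|x_j\|^2)$.

It is known that anisotropic noise makes a gradient system circulate. Chaudhari and Soatto [2] studied this effect for neural nets, and in physics it is the Brownian gyrator [3]. Troude and Sornette [4] describe intermittent coherence in linear systems with real spectrum, through a two-dimensional reduction. Dechant [5] bounds spectral densities by entropy production and the spectral gap. Barato and Seifert [6] relate the coherence of jump processes to network size and driving force, but they measure coherence by complex eigenvalues, which are absent here. None of these works gives the extremal values that we find.

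The closest mathematical result that we know is the inequality of Haagerup and de la Harpe [7], extended in [8]: a contraction with $T^n=0$ has numerical radius at most $\cos(\pi/(n+1))$. Our problem concerns a semigroup, with eigenvalues that are free to move and eigenvectors of limited obliqueness. We borrow the orthogonal kernels of Clark [9], the use of Zolotarev's condenser for Lyapunov equations (see [10]), and the star function argument of Baernstein [11].

## 2 Definitions

As in [1], the error of pattern $j\in\{1,\dots,N\}$ at $w\in\mathbf R^n$ is

$$Err(j,w)=\tfrac12(f(w,x_j)-y_j)^2+\lambda w^Tw .$$

The algorithm is $w_{k+1}=w_k-\alpha\nabla Err(I_k,w_k)$, with independent uniform indices $I_k$. The mean error has a local minimum at $0$, with Hessian $H$, and $\Sigma$ is the covariance of $\nabla Err(I_k,0)$. Both matrices are positive definite. The limit of $\alpha^{-1/2}w_{\lfloor t/\alpha\rfloor}$ solves

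$$dX_t=-HX_t\,dt+\Sigma^{1/2}dB_t .$$

We take $X$ to be stationary. Its covariance is $C=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt$, which solves $HC+CH=\Sigma$.

For $b\ne0$, let $\rho(t)$ be the autocorrelation of $Y_t=b^TX_t$. Let $S$ be its spectral density, so that $\rho(t)=\int_{\mathbf R}\cos(\omega t)S(\omega)d\omega$. We call $\pi\sup_{\omega>0}\omega S(\omega)$ the *quality factor*. For a lightly damped oscillator, this agrees asymptotically with the usual ratio of frequency to line width.

We say that $(H,\Sigma)$ has *mismatch at most $K$* if

$$D\preceq\Sigma\preceq KD$$

for some positive definite $D$ commuting with $H$. The case $K=1$ is the reversible one. The choice $D\propto I$ shows that the mismatch never exceeds the condition number of $\Sigma$.

By *linear regression* we mean $f(w,x)=w^Tx$ and $\lambda=0$. With the minimum at $0$, the $y_j$ are the residuals, and

$$H=\frac1N\sum x_jx_j^T,\qquad \Sigma=\frac1N\sum y_j^2x_jx_j^T .$$

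The mismatch is then at most $\max y_j^2/\min y_j^2$.

Conversely, every pair with $H\preceq\Sigma\preceq KH$ comes from a linear regression with $1\le y_j^2\le K$. To see this, write $H^{-1/2}\Sigma H^{-1/2}=\sum r_l^2e_le_l^T$ with orthonormal $e_l$, and take the $2n$ patterns $(\sqrt nH^{1/2}e_l,\pm r_l)$.

Let $\vartheta(x)=\sum_{j\in\mathbf Z}x^{j^2}$. For real $n,L>0$ we define

$$Q(n,L)=\frac{n}{\vartheta(e^{-2L/n})^2}=\frac{2L/\pi}{\vartheta(e^{-\pi^2n/(2L)})^2}. \tag{1}$$

The two expressions agree by Jacobi's identity $\vartheta(e^{-\pi x})^2=x^{-1}\vartheta(e^{-\pi/x})^2$. The $Q$ of the introduction is $Q(n,\frac12\log K)$.

By (1), $Q(n,L)$ is increasing in both arguments and homogeneous of degree one. Multiplying one argument by $\tau\ge1$ therefore multiplies $Q$ by at most $\tau$. Also,

$$Q(1,1)\min(n,L)\le Q(n,L)\le\min(n,L).$$

The letter $c$ denotes positive absolute constants, which may change from line to line. A subscript indicates dependence on a parameter.

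## 3 Projections of the multivariate Ornstein Uhlenbeck process

We first note what the description in [1] would imply. Let $\kappa=a_{\max}/a_{\min}$ be the condition number of $H$, and suppose that $dY_t=-a_tY_t\,dt+\sigma dB_t$ with an adapted $a_t\in[a_{\min},a_{\max}]$. Cauchy-Schwarz gives $|\rho'+a_{\min}\rho|\le a_{\max}-a_{\min}$, and hence $\rho\ge1-\kappa$. Theorem 2 contradicts this for every $\kappa\in(1,2)$.

Normalize $b$ by $b^TCb=1$, and give $\mathbf C^n$ the inner product $\langle u,v\rangle=v^*Cu$. For $t\ge0$,

$$\rho(t)=\langle e^{-tH}b,b\rangle=\sum_j\gamma_je^{-a_jt},$$

where the $a_j$ are the eigenvalues of $H$ and the $\gamma_j$ are real. Hence $S(\omega)=\pi^{-1}\sum\gamma_ja_j/(a_j^2+\omega^2)$. If $f$ is bounded and analytic on $\operatorname{Re}s\ge0$, the Poisson formula gives

$$\int f(i\omega)S(\omega)d\omega=\sum\gamma_jf(a_j)=\langle f(H)b,b\rangle . \tag{2}$$

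We write $\|f\|_\infty$ for the supremum of $|f|$ on this half plane.

**LEMMA 1** *Let the mismatch be at most $K$. Let $\Pi$ be bounded and analytic on $\operatorname{Re}s\ge0$, with $|\Pi(a_j)|\le\delta/\sqrt K$ for all $j$. Then, for $f$ as above,*

$$\Big|\int f(i\omega)\Pi(i\omega)^kS(\omega)d\omega\Big|\le\delta^k\|f\|_\infty\qquad(k\ge1). \tag{3}$$

Proof:

We have $\operatorname{Re}\langle Hu,u\rangle=\frac12u^*\Sigma u\ge0$, so $(I-H)(I+H)^{-1}$ is a contraction. Von Neumann's inequality [12] says that $\|p(T)\|\le\sup_{|z|\le1}|p(z)|$ for a contraction $T$ and a polynomial $p$. It gives $\|f(H)\|\le\|f\|_\infty$.

The matrix $C_0=\int_0^\infty e^{-tH}De^{-tH}dt$ commutes with $H$, and $C_0\preceq C\preceq KC_0$. Since $H$ is self-adjoint in the inner product given by $C_0$, we get $\|\Pi(H)\|\le\sqrt K\max|\Pi(a_j)|\le\delta$. Now apply (2) to $f\Pi^k$. ∎

For $\rho(\pi)$ to be near $-1$, the spectrum must be concentrated near the odd integers. The next lemma shows that (3) prevents this, unless $\Pi$ turns quickly there.

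**LEMMA 2** *Let $S$ be a probability measure on $\mathbf R$, let $R$ be large, and let $\delta\le1/2$. Let $\Pi$ be bounded and analytic on $\operatorname{Re}s\ge0$, with $|\Pi(i\omega)|=1$. Suppose that $|\Pi'(i\omega)|\le R$ whenever $\omega$ is within $\pi/R$ of an odd integer, and that (3) holds for all entire $f$ with $\|f\|_\infty<\infty$. Then*

$$\int(1+\cos\pi\omega)\,dS\ge\frac{\pi^4}{2R^2}-c(R^{-3}+\delta).$$

*If $\Pi$ has period $2i\ell$ for a positive integer $\ell$, then (3) is only needed for $f$ with this period.*

Proof:

Put $g(\omega)=1+\cos\pi\omega$ and $\Theta(s)=e^{-2\pi s}\Pi(s)$, and let

$$d=\frac{\pi}{R+7},\qquad \eta=\pi-(R+2\pi)d=\frac{\pi(7-2\pi)}{R+7},\qquad \epsilon=1-\cos\pi d .$$

For odd $j$, define

$$\chi_j(\omega)=\Big(\frac{\sin(\pi(\omega-j)/2)}{\pi(\omega-j)/2}\Big)^2,\qquad \zeta_j=-\overline{\Theta(ij)} .$$

The $\chi_j$ sum to $1$ on $\mathbf R$. For complex $\omega$, their series converges locally uniformly, and $\sum|\chi_j(\omega)|\le ce^{\pi|\operatorname{Im}\omega|}$.

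On the unit circle, let $p(e^{i\theta})=(2\pi/\eta)(1-|\theta|/\eta)_+$ for $|\theta|\le\pi$. This function has mean $1$ and an absolutely convergent expansion $p(z)=1+2\operatorname{Re}\sum_{k\ge1}p_kz^k$, with $|p_k|\le1$. Define the nonnegative weight

$$W(\omega)=\sum_{j\text{ odd}}\chi_j(\omega)\,p(\zeta_j\Theta(i\omega)).$$

If $g(\omega)<\epsilon$, then $|\omega-j|<d$ for some odd $j$. The point $\zeta_j\Theta(i\omega)$ is then within the angle $\pi-\eta$ of $-1$, so term $j$ of $W$ vanishes. This leaves $W(\omega)\le(2\pi/\eta)(1-\chi_j(\omega))\le c/R$. Since $\epsilon\le c/R^2$, it follows that

$$(g-\epsilon)W\ge-cR^{-3}\quad\text{on all of }\mathbf R. \tag{4}$$

On the other hand, expanding $p$ gives

$$(g-\epsilon)W=g-\epsilon+2\operatorname{Re}\sum_{k\ge1}p_kf_k(i\omega)\Pi(i\omega)^k,$$

where

$$f_k(s)=(g(-is)-\epsilon)\,e^{-2\pi ks}\sum_j\zeta_j^k\chi_j(-is).$$

Each $f_k$ is entire and bounded on the right half plane. It is bounded by $2$ on the imaginary axis, so $\|f_k\|_\infty\le2$ by the Phragmén-Lindelöf principle. It has period $2i\ell$ if $\Pi$ does.

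Integrating (4) and using (3), we obtain $\int g\,dS\ge\epsilon-cR^{-3}-4\delta/(1-\delta)$. Finally, $\epsilon=\pi^4/(2R^2)+O(R^{-3})$. ∎

## 4 Transformation

We now put the eigenvalues on a logarithmic scale, $u=\log a$. For a finite set $J\subset\mathbf R$, define

$$\Pi_J(s)=\prod_{u\in J}\frac{e^u-s}{e^u+s},\qquad q(J)=\sum_{u\in J}\operatorname{sech}u .$$

On the imaginary axis $\Pi_J(i\omega)=e^{-i\varphi(\omega)}$, where $\varphi(0)=0$ and

$$\varphi'(\omega)=\sum_{u\in J}\frac{2e^u}{e^{2u}+\omega^2},\qquad \varphi'(1)=q(J). \tag{5}$$

Let $G(z)=\log|\coth(z/2)|$. This is the Green function of the strip $|\operatorname{Im}z|<\pi/2$ with pole at $0$, and $0\le G(z)\le G(\operatorname{Re}z)$ in the strip. On $(0,\infty)$ it is convex, with $G'(u)=-1/\sinh u$. For real $v$,

$$|\Pi_J(e^v)|=\exp\Big(-\sum_{u\in J}G(v-u)\Big).$$

Informally, $J$ is a set of unit charges. Lemma 1 asks for their potential to be about $\frac12\log K$ at the eigenvalues, and Lemma 2 asks for $q(J)$ to be small. The worst case turns out to be the equilibrium distribution on an interval. We write AGM for the arithmetic-geometric mean.

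**LEMMA 3** *For each $V>0$ there is a positive measure $\mu_V$ on $[-V,V]$, with a density in $L^{3/2}$, such that $G*\mu_V=1$ on $[-V,V]$. Its mass $m_V$ increases continuously from $0$ to $\infty$ with $V$, and*

$$\int\operatorname{sech}u\,d\mu_V=Q(m_V,1)=\frac2\pi\operatorname{AGM}(1,\tanh V).$$

Proof:

This is a classical computation. Let $k=e^{-2V}$, and let $\mathcal K(k)$ and $\mathcal K'(k)$ be the complete elliptic integral of the first kind and its complement. The function

$$h(s)=\frac{e^V}{\mathcal K(k)}\operatorname{Re}\int_0^s\frac{dz}{\sqrt{(e^{-2V}-z^2)(e^{2V}-z^2)}}$$

is harmonic in the right half plane off the slit $[e^{-V},e^V]$. It equals $1$ on the slit, and $0$ on the imaginary axis and at infinity. It is therefore the Green potential of a positive measure on the slit, whose density has inverse square root singularities at the ends. Let $\mu_V$ be this measure in the variable $u$, so that $h(e^z)=(G*\mu_V)(z)$.

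Computing the normal derivative of $h$ at $i\omega$ in two ways gives

$$\int\frac{2e^u}{e^{2u}+\omega^2}\,d\mu_V(u)=\frac{e^V}{\mathcal K(k)\sqrt{(e^{-2V}+\omega^2)(e^{2V}+\omega^2)}} .$$

Integration over $\omega>0$ gives $m_V=\mathcal K'(k)/(\pi\mathcal K(k))$, which has the stated behavior in $V$. Setting $\omega=1$ gives $\int\operatorname{sech}u\,d\mu_V=1/((1+k)\mathcal K(k))$.

The identities of Landen, Gauss and Jacobi [13] give, in turn,

$$(1+k)\mathcal K(k)=\mathcal K(\operatorname{sech}V)=\frac{\pi}{2\operatorname{AGM}(1,\tanh V)}=\frac\pi2\,\vartheta(e^{-\pi^2m_V/2})^2 .$$

Now compare with (1). ∎

By homogeneity, if $L\mu_V$ has mass $n$, then its integral of $\operatorname{sech}$ is $Q(n,L)$.

**LEMMA 4** *Let $L\ge2$ and $n>0$. Suppose that $|J|\le n$, and that*

$$\sum_{v\in J\setminus\{u\}}G(u-v)\le L\qquad\text{for all }u\in J. \tag{6}$$

*Then $q(J)\le Q(n,L+c\log L)+c$. If $J$ also lies in an interval of length $2V$, then $|J|\le m_VL+c_V\log L$.*

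Proof:

Let $\mu$ be the counting measure on $J$. Between two neighboring points of $J$, the potential of the remaining points is convex, and it is at most $L$ at both ends. Outside the convex hull of $J$, the potential of all but the nearest point is at most $L$ by monotonicity. Hence $(G*\mu)(u)\le L+2G(\operatorname{dist}(u,J))$.

Put $\epsilon=L^{-3}$. For $0<u<\epsilon$ we have $G(u)-G(\epsilon)\le\log(\epsilon/u)$, so

$$(G*\mu)(u)\le L+c\log L+2\sum_{v\in J}\log^+\frac{\epsilon}{|u-v|}. \tag{7}$$

By (6), an interval of length one contains at most $1+L/G(1)\le cL$ points of $J$. Integrating (7), we find an $L'=L+c\log L$ such that

$$\int_{-r}^rG*\mu\le2rL'+c\qquad(r>0). \tag{8}$$

Let $\mu^*=L'\mu_U$, where $U$ is chosen so that the mass is $n$. Put $m(r)=(\mu^*-\mu)([-r,r])$ for $r>0$, and extend $m$ to an odd function. Define

$$E(z)=\int_{\mathbf R}G(z-v)m(v)\,dv .$$

This function is bounded and continuous on the closed strip. It vanishes on the edges of the strip and, since $m$ is odd, on $\operatorname{Re}z=0$. The distributional derivative of $m$ is the sum of $\mu^*-\mu$ and its reflection, so

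$$E(r)=\int_{-r}^r(G*\mu^*-G*\mu)\qquad(r>0).$$

By (8), $E\ge-c$ on $[0,U]$. For $v>U$ we have $m(v)\ge n-|J|\ge0$. Thus $E$ is superharmonic in the half strip $\operatorname{Re}z>0$ with the segment $[0,U]$ removed. The minimum principle for bounded superharmonic functions gives $E(r)\ge-c$ for all $r>0$.

The Fourier transforms of $G$, $\operatorname{sech}^2$ and $\operatorname{sech}$ are

$$\frac{\pi\tanh(\pi\tau/2)}{\tau},\qquad\frac{\pi\tau}{\sinh(\pi\tau/2)},\qquad\frac{\pi}{\cosh(\pi\tau/2)} .$$

Hence $\operatorname{sech}=\pi^{-1}G*\operatorname{sech}^2$, and Fubini's theorem gives

$$Q(n,L')-q(J)=\int\operatorname{sech}u\,d(\mu^*-\mu)=\frac1\pi\int_0^\infty(-\operatorname{sech}^2)'(r)\,E(r)\,dr\ge-c .$$

For the last claim, translate $J$ into $[-V,V]$. Then $|J|=\int G*\mu_V\,d\mu=\int G*\mu\,d\mu_V$. The sum in (7) has at most $c_VL$ terms, each with $L^3$ norm $c\epsilon^{1/3}=c/L$. The claim follows from Hölder's inequality. ∎

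## 5 Main result

We need two more lemmas. The first chooses the function $\Pi$ for a given Hessian, and the second constructs the examples.

**LEMMA 5** *Let $A\subset\mathbf R$ be finite and nonempty, and let $L>0$. There is a nonempty $J\subset A$ that satisfies (6), and for which $|\Pi_J(e^v)|\le e^{-L}$ for all $v\in A$.*

Proof:

Choose $J\subset A$ to maximize $L|J|-\sum_{\{u,v\}\subset J}G(u-v)$, where the sum is over pairs of distinct points. Removing a point does not increase this quantity, which gives (6). Adding a point does not increase it either, which gives the bound on $A\setminus J$. At the remaining points $\Pi_J$ vanishes. ∎

**LEMMA 6** *Let $n\le L^2$ be a positive integer and put $L_0=L-4\log L$. Suppose that $L$ and $Q_0=Q(n,L_0)$ are large, and define $V$ by $L_0m_V=n$. There is an $n\times n$ matrix $H$ with spectrum in $[e^{-V},e^V]$, and a vector $b$, such that each of the bounds*

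$$1+\rho(\pi)\le\frac{\pi^4}{2Q_0^2}+\frac c{Q_0^3},\qquad\qquad S(1)\ge\frac{Q_0-c}{4\pi}$$

*holds for some $\Sigma$ with $H\preceq\Sigma\preceq e^{2L}H$.*

Proof:

*The eigenvalues.* Let $\mu^*=L_0\mu_V$, and define $J=\{u_1<\dots<u_n\}$ by $\mu^*((-\infty,u_j])=j-\frac12$. Each interval between neighbors has mass one. For $l>j$, the number $G(u_l-u_j)$ is therefore at most the integral of $G(\cdot-u_j)$ over $[u_{l-1},u_l]$ with respect to $\mu^*$. The same argument applies to $l<j$, so

$$\sum_{l\ne j}G(u_l-u_j)\le(G*\mu^*)(u_j)=L_0. \tag{9}$$

The distribution functions of $\mu^*$ and of the counting measure on $J$ differ by at most $\frac12$, and $\operatorname{sech}$ has total variation $2$. So $q=q(J)$ satisfies $|q-Q_0|\le1$. We take $a_j=e^{u_j}$, $H=\operatorname{diag}(a_j)$ and $b=(1,\dots,1)^T$.

*The kernels.* For real $x$, define

$$k_x(s)=\frac{1-\overline{\Pi_J(ix)}\,\Pi_J(s)}{s-ix}.$$

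This is a linear combination of the functions $1/(s+a_j)$. By (9), the residue of $\Pi_J$ at $-a_j$ has modulus at most $2a_je^{L_0}$. So for $x\ge\frac12$, the coefficient of $1/(s+a_j)$ in $k_x$ has modulus at most

$$\frac{2a_je^{L_0}}{\sqrt{a_j^2+1/4}}\le2\sqrt{a_j}\,e^{L_0}. \tag{10}$$

We use the inner product $(F_1,F_2)=\frac1{2\pi}\int F_1(i\omega)\overline{F_2(i\omega)}\,d\omega$. Cauchy's formula gives $(k_x,1/(s+a_j))=k_x(a_j)=1/(a_j-ix)$. Hence $(F,k_x)=F(ix)$ for every $F$ in the span of the $1/(s+a_j)$. In particular, $\|k_x\|^2=k_x(ix)=\varphi'(x)$.

*The noise.* Suppose that $F(s)=\sum\beta_j/(s+a_j)$ has $\|F\|\ge1$ and $|\beta_j|^2\le16a_je^{2L_0}$. Put

$$\Sigma=H+L^5\operatorname{Re}(\beta\beta^*).$$

By Cauchy-Schwarz, $H\preceq\Sigma\preceq(1+16nL^5e^{2L_0})H$. The last factor is at most $1+16e^{2L}/L\le e^{2L}$.

Before normalization, the spectral density of $Y$ is $\frac1{2\pi}b^T(H+i\omega)^{-1}\Sigma(H-i\omega)^{-1}b$. The term $H$ in $\Sigma$ contributes a nonnegative density of total mass $n/2$. The other term contributes

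$$\frac{L^5}{4\pi}\big(|F(i\omega)|^2+|F(-i\omega)|^2\big), \tag{11}$$

which has total mass $L^5\|F\|^2$.

*The spectral peak.* Take $F=k_1$, which is admissible by (10). Then $F(i)=\|F\|^2=q$. Since $q\le L+1$,

$$S(1)\ge\frac{L^5q^2}{4\pi(L^5q+n/2)}\ge\frac{q-c}{4\pi}.$$

*The autocorrelation.* By (5), $\varphi'$ lies between $q/(1+d)^2$ and $q/(1-d)^2$ on $[1-d,1+d]$. Hence there is a $d=\pi/q+O(q^{-2})$ with $\varphi(1+d)-\varphi(1-d)=2\pi$. The kernels $k_{1+d}$ and $k_{1-d}$ then have the same numerator, and they are orthogonal.

Take $F=k_{1+d}-k_{1-d}$. It is admissible by (10), as $\|F\|^2=\varphi'(1+d)+\varphi'(1-d)\ge1$. We have

$$(s-i)F(s)=id\,(k_{1+d}(s)+k_{1-d}(s)),$$

so orthogonality gives $\|(s-i)F\|=d\|F\|$. Since $1+\cos\pi\omega$ is even and at most $\frac{\pi^2}2(\omega-1)^2$, formula (11) gives

$$1+\rho(\pi)\le\frac n{L^5}+\frac{\pi^2d^2}2\le\frac{\pi^4}{2q^2}+\frac c{q^3}.\qquad∎$$

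**THEOREM 1** *Let $Q=Q(n,\frac12\log K)$ be sufficiently large. Over all $n\times n$ pairs $(H,\Sigma)$ with mismatch at most $K$, and all $b\ne0$,*

$$\inf\,\inf_{t>0}\rho(t)=-1+\frac{\pi^4}{2Q^2}\Big(1+O\Big(\frac{\log Q}Q\Big)\Big),$$

$$\sup\,\sup_{\omega>0}\omega S(\omega)=\frac{Q+O(\log Q)}{4\pi},$$

*with absolute implied constants. Up to these errors, each value is attained by a linear regression with $2n$ patterns and $1\le y_j^2\le K$.*

Proof:

Put $L=\frac12\log K$. Since $Q\le L$, we have $Q\log L/L\le\log Q$. Changing $L$ by $O(\log L)$ therefore changes $Q(n,L)$ by $O(\log Q)$.

We first prove the bounds that hold for all pairs. Multiplying $H$ and $\Sigma$ by the same constant rescales time and preserves the mismatch. So it is enough to bound $\rho(\pi)$ and $S(1)$.

Let $\delta=Q^{-3}$. Apply Lemma 5 to the logarithms of the eigenvalues, with $L+3\log Q$ in place of $L$. By Lemma 1, $\Pi=\Pi_J$ satisfies (3). By Lemma 4,

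$$q=q(J)\le Q+c\log Q. \tag{12}$$

Choose $R=Q+c\log Q$ with $R\ge q+10$. For $|\omega|\ge1-\pi/R$, formula (5) gives

$$|\Pi'(i\omega)|\le q(1-\pi/R)^{-2}\le q+7 .$$

Lemma 2 now gives the lower bound on $\rho(\pi)$.

For the spectral bound, we arrange that $\zeta=\Pi(i)$ is real. If it is not, we multiply $\Pi$ by one more factor $(a-s)/(a+s)$, whose phase at $s=i$ can be anything in $(-\pi,0)$. This preserves (3), and increases $q=\varphi'(1)$ by at most $1$. We now have $\zeta\Pi(\pm i)=1$. For $r<1$, expansion of the Poisson kernel and (3) give

$$\int\frac{1-r^2}{|1-r\zeta\Pi(i\omega)|^2}\,S(\omega)\,d\omega\le\frac{1+\delta}{1-\delta}.$$

As $r\uparrow1$, the kernel concentrates the mass $2\pi/q$ at each of the points $\omega=\pm1$. Hence $4\pi S(1)\le q(1+\delta)/(1-\delta)\le Q+c\log Q$.

For the examples, apply Lemma 6 in dimension $n_1=\min(n,\lfloor L^2\rfloor)$. By the second formula in (1), $Q(n_1,L)\ge Q-c$, and so $Q_0\ge Q-c\log Q$. If $n_1<n$, add coordinates on which $H=\Sigma=I$ and $b=0$. The resulting pairs come from linear regression, as shown in Section 2. ∎

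The errors are uniform, so we may let either parameter tend to infinity. With no restriction on $\Sigma$, the lowest autocorrelation is $-1+(1+o(1))\pi^4/(2n^2)$. With no restriction on the dimension, it is $-1+(1+o(1))\pi^6/(2\log^2K)$.

The next result shows that in the latter case, a well conditioned Hessian only changes the constant.

**THEOREM 2** *Fix $\kappa>1$. Let the extrema in Theorem 1 be taken over all dimensions, and over pairs with mismatch at most $K$ for which $H$ has condition number at most $\kappa$. Then, as $K\to\infty$, both formulas hold with*

$$Q=\frac{\log K}{\pi}\operatorname{AGM}\Big(1,\frac{\kappa-1}{\kappa+1}\Big),$$

*and with implied constants depending on $\kappa$. The examples may again be taken to be linear regressions.*

Proof:

Put $V=\frac12\log\kappa$ and $L=\frac12\log K$. By Lemma 3, the stated $Q$ equals $Q(m_VL,L)$.

The set $J$ in the previous proof now lies in an interval of length $2V$. The second part of Lemma 4 gives $|J|\le m_VL+c_\kappa\log L$. The first part, with this number as $n$, gives (12) with a constant depending on $\kappa$. The rest of the argument for the bounds is unchanged.

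For the examples, use Lemma 6 with $n=\lfloor m_VL_0\rfloor$. Since the mass in Lemma 3 increases with the interval, the spectrum lies in $[e^{-V},e^V]$. Also, $Q_0\ge Q-c_\kappa\log Q$. ∎

Finally, we return from the limit process to the algorithm.

**THEOREM 3** *Consider online learning for linear regression in $\mathbf R^n$, with $H$ positive definite, $0<\max y_j^2\le K\min y_j^2$, and $0<\alpha\le1/(2\max\|x_j\|^2)$. Take the infimum of the stationary correlation between $b^Tw_0$ and $b^Tw_\ell$ over all such problems and step lengths, all $b\ne0$ and all $\ell\ge1$. If $Q=Q(n,\frac12\log K)$ is sufficiently large, this infimum is*

$$-1+\frac{\pi^4}{2Q^2}\Big(1+O\Big(\frac{\log Q}Q\Big)\Big).$$

Proof:

Put $A=I-\alpha H$, $A_j=I-\alpha x_jx_j^T$ and $\mathcal TM=N^{-1}\sum A_jMA_j$. The bound on $\alpha$ gives

$$\alpha H\preceq I-\mathcal TI\preceq2\alpha H .$$

The updates therefore contract in mean square, and there is a unique stationary law. It has mean zero, and its covariance solves $\Gamma=\mathcal T\Gamma+\alpha^2\Sigma$. The map $\mathcal T$ preserves the matrix order, and $\sum_{k\ge0}\mathcal T^k(I-\mathcal TI)=I$. From $\Gamma=\alpha^2\sum_k\mathcal T^k\Sigma$ we conclude that

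$$\tfrac12\alpha\min y_j^2\,I\preceq\Gamma\preceq\alpha\max y_j^2\,I .$$

Use the inner product $\langle u,v\rangle=v^*\Gamma u$, and normalize $b$. Since $A\Gamma A\preceq\mathcal T\Gamma\preceq\Gamma$, the matrix $A$ is a contraction. Also, $\|p(A)\|\le\sqrt{2K}\max|p(r_j)|$ for any function $p$, where the $r_j$ are the eigenvalues of $A$.

Fix $\ell$, and write $r_j=e^{-\pi\tilde a_j/\ell}$. From $\alpha\operatorname{tr}H\le\frac12$ we get $\sum\tilde a_j\le\ell/\pi$. Let $S$ be the spectral measure of $b^Tw_k$, scaled to $[-\ell,\ell]$. Then

$$\int e^{-i\pi k\omega/\ell}\,dS=\langle A^kb,b\rangle\qquad(k\ge0),$$

and the correlation at lag $\ell$ is $\int\cos\pi\omega\,dS$.

Let $\delta=Q^{-3}$. Apply Lemma 5 to the numbers $\log\tilde a_j$, with $\log(\sqrt{2K}/\delta)$ in place of $L$. As before, the resulting set $J$ satisfies (12). Taking the product over the selected eigenvalues, put

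$$\Pi(s)=p(e^{-\pi s/\ell}),\qquad p(z)=\prod\frac{z-r_j}{1-r_jz}.$$

Since $\sinh x/x$ increases for $x>0$,

$$\frac{|r_l-r_j|}{1-r_lr_j}=\frac{\sinh(\pi|\tilde a_l-\tilde a_j|/(2\ell))}{\sinh(\pi(\tilde a_l+\tilde a_j)/(2\ell))}\le\frac{|\tilde a_l-\tilde a_j|}{\tilde a_l+\tilde a_j}.$$

Hence $\|p(A)\|\le\delta$. An entire $f$ with period $2i\ell$ and $\|f\|_\infty<\infty$ is an entire function of $z=e^{-\pi s/\ell}$. Von Neumann's inequality for $A$ therefore gives (3) for such $f$.

The partial fraction expansion of the Poisson kernel gives, with $j$ running over the selected eigenvalues,

$$|\Pi'(i\omega)|=\sum_j\sum_{k\in\mathbf Z}\frac{2\tilde a_j}{\tilde a_j^2+(\omega+2k\ell)^2}.$$

For $|\omega|\le\ell$, the terms with $k\ne0$ sum to at most $\pi^2\sum\tilde a_j/(2\ell^2)\le2$. The terms with $k=0$ are those of (5). By periodicity, $|\Pi'(i\omega)|\le q(J)+9\le R$ within $\pi/R$ of each odd integer, with $R$ chosen as in Theorem 1. The periodic case of Lemma 2 gives the lower bound.

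For the matching upper bound, take the regression problem of Theorem 1 and let $\alpha\downarrow0$. Since $\Gamma=O(\alpha)$, its equation reads $H\Gamma+\Gamma H=\alpha\Sigma+O(\alpha^2)$, so $\Gamma/\alpha\to C$. Also, $A^{\lfloor\pi/\alpha\rfloor}\to e^{-\pi H}$. The correlation at lag $\lfloor\pi/\alpha\rfloor$ therefore tends to $\rho(\pi)$. ∎
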